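# The Exact Relaxation of a Two-Phase Optimal Design Problem with a Quadratic Cost and an Elliptic, Indefinite or Degenerate State Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fidalgo Prieto and Pedregal gave a lower bound for the relaxation of a two-phase design problem whose cost is quadratic in the gradient. We compute the relaxation itself. The two symmetric matrices of the state law may be definite of the same sign, or they may have any signature provided their difference is invertible. In the latter case, if both are semidefinite of the same sign, we also require non-constant boundary data. Under these assumptions we describe all weak limits of the first and second moments of the field in each phase, along designs that satisfy the state equation and the volume constraint exactly. The earlier bound turns out to be exact for elliptic laws, but it can be strictly too small for indefinite ones. We also disprove the conjecture that relaxed minimizers consist of first-order laminates.

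*Mathematics Subject Classification:* Primary 49J45.

## 1. Introduction

Two materials fill a bounded, connected, open set $\Omega\subset\mathbb R^N$, $N\ge2$. Material $j\in\{0,1\}$ is described by two symmetric $N\times N$ matrices: $L_j$ for the state law and $Q_j$ for the cost. For $t\in[0,1]$ we write $L_t=tL_1+(1-t)L_0$, and similarly $Q_t$. We also put $D=L_1-L_0$.

Fix $u_0\in H^1(\Omega)$ and $0<t_1<1$. An *admissible design* is a pair $(\chi,u)$, with $\chi$ a characteristic function, such that
$$
u\in u_0+H^1_0(\Omega),\qquad \operatorname{div}(L_\chi\nabla u)=0\ \text{ in }\Omega,\qquad \int_\Omega\chi\,dx=t_1|\Omega|.
$$
Without ellipticity $\chi$ need not determine $u$, so the unknown is the pair:
$$
(\mathcal P)\qquad\text{Minimize over admissible designs:}\quad I(\chi,u)=\int_\Omega Q_\chi\nabla u\cdot\nabla u\,dx .
$$

For isotropic conductors, the relaxation of such problems was studied by Tartar [16], Lipton and Velo [9], Grabovsky [7], and Bellido and Pedregal [1, 13]. For anisotropic, positive definite phases, Casado-Díaz, Couce-Calvo and Martín-Gómez [4] represented the relaxed cost as an integral, with explicit expressions in some cases; see also [3]. Boussaid and Pedregal [2] relaxed the state law alone, and Maestre, Münch and Pedregal [10] treated a one-dimensional wave equation.

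Our starting point is the paper of Fidalgo Prieto and Pedregal [6]. Assuming only that $D$ is invertible, they used the div-curl lemma to derive a semidefinite program, and from it a lower bound for $(\mathcal P)$. They showed that the bound is exact on first-order laminates, and suspected that their candidate optimal measure is not realizable in general. We show that the program loses no information, and that it gives the relaxation under any one of the following assumptions.

* **(H1)** $L_0,L_1$ are both positive definite, or both negative definite.
* **(H2)** $D$ is invertible, and the eigenvalues of $L_0$ and $L_1$, taken together, include both signs.
* **(H3)** $D$ is invertible; $L_0,L_1$ are both positive semidefinite, or both negative semidefinite; and $u_0-c\notin H^1_0(\Omega)$ for every constant $c$.

Case (H3) includes a conductor mixed with void, $L_0=0$. These cases cover all the matrices allowed in [6].

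We need some notation. Given a volume fraction $t\in[0,1]$ and phase averages $\lambda_0,\lambda_1\in\mathbb R^N$, put
$$
h_1=t,\qquad h_0=1-t,\qquad \lambda=\sum_jh_j\lambda_j,\qquad \rho=\sum_jh_jL_j\lambda_j,
$$
$$
\sigma=\lambda\cdot\rho-\sum_jh_jL_j\lambda_j\cdot\lambda_j=-h_0h_1(\lambda_1-\lambda_0)\cdot(L_1\lambda_1-L_0\lambda_0).\tag{1}
$$
By convention, $\lambda_0=\lambda_1$ when $t\in\{0,1\}$. If $D$ is invertible, then
$$
h_1\lambda_1=D^{-1}(\rho-L_0\lambda),\qquad h_0\lambda_0=\lambda-h_1\lambda_1,\tag{2}
$$
so that $(t,\lambda,\rho)$ can serve as variables, as in [6].

A measurable triple $(t,\lambda_0,\lambda_1)$ on $\Omega$ is *admissible* if

* $0\le t\le1$, $\int_\Omega t\,dx=t_1|\Omega|$, and $\sqrt{h_j}\,\lambda_j\in L^2$;
* $\lambda=\nabla u$ for some $u\in u_0+H^1_0(\Omega)$, and the flux $V=\rho$ is divergence free;
* $\sigma\ge0$ a.e. if $L_0,L_1\ge0$, and $\sigma\le0$ a.e. if $L_0,L_1\le0$.

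Designs $(\chi^k,u^k)$ *tend to* such a triple if $\chi^k\overset{*}{\rightharpoonup}t$ in $L^\infty$, while $\chi^k\nabla u^k\rightharpoonup h_1\lambda_1$ and $(1-\chi^k)\nabla u^k\rightharpoonup h_0\lambda_0$ in $L^2$. Consider the closed interval
$$
\Gamma=\{\gamma\in\mathbb R:\ Q_0-\gamma L_0\ge0,\ Q_1-\gamma L_1\ge0\}
$$
and, when it is not empty, the problem
$$
(\mathcal S)\qquad\text{Minimize over admissible triples:}\quad\int_\Omega W\,dx,\qquad W=\sum_jh_jQ_j\lambda_j\cdot\lambda_j+\sup_{\gamma\in\Gamma}\gamma\sigma .
$$

**Theorem 1.1.** *Assume (H1), (H2) or (H3).*

1. *If $\Gamma=\emptyset$, then $\inf(\mathcal P)=-\infty$.*
2. *If $\Gamma\neq\emptyset$, then $(\mathcal S)$ is the exact relaxation of $(\mathcal P)$. That is, the limits of admissible designs are precisely the admissible triples, and for each of them*
$$
\int_\Omega W\,dx=\inf\Big\{\liminf_k I(\chi^k,u^k):\ (\chi^k,u^k)\text{ admissible and tending to }(t,\lambda_0,\lambda_1)\Big\}.
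$$
*In particular, $\inf(\mathcal P)=\inf(\mathcal S)$.*
3. *Suppose that both matrices $Q_j-\gamma L_j$ are positive definite for some $\gamma$, as always happens under (H1). Then $(\mathcal S)$ has solutions, and they are precisely the limits of minimizing sequences of $(\mathcal P)$.*

This follows from a stronger statement, which does not involve the cost. For a pair of symmetric matrices $Y=(Y_0,Y_1)$, write $L:Y=L_0:Y_0+L_1:Y_1$, and similarly $Q:Y$. Write $Y\ge0$ if both members are positive semidefinite.

A *state* is an admissible triple together with a pair $Y\ge0$ of finite matrix-valued measures on $\overline\Omega$ such that $L:Y=\sigma\,dx$. Here $dx$ is Lebesgue measure on $\Omega$. We identify a state with its moments
$$
\omega=(t,m_0,m_1,M_0,M_1),\qquad m_j=h_j\lambda_j,\qquad M_j=h_j\lambda_j\otimes\lambda_j\,dx+Y_j .\tag{3}
$$
Let $\mathcal R$ be the set of states, with weak-$*$ convergence of measures on $\overline\Omega$. An admissible design is identified with the state $p(\chi,\nabla u)$, where
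$$
p(\chi,E)=\big(\chi,\ (1-\chi)E,\ \chi E,\ (1-\chi)E\otimes E,\ \chi E\otimes E\big).
$$

**Theorem 1.2.** *Assume (H1), (H2) or (H3). Then $\mathcal R$ is non-empty and complete for a metric inducing its convergence, and the admissible designs form a dense $G_\delta$ subset of $\mathcal R$.*

In the elliptic case Theorem 1.1 is close to [3, 4, 7], and we claim no priority for the formula for $W$ there. The main contribution is Theorem 1.2, with its consequences under (H2) and (H3). In those cases the state equation is not well posed, and an approximate solution cannot be corrected by solving it. We use instead the Baire category method of Dacorogna and Marcellini [5] and Kirchheim [8], which was applied to elliptic two-phase equations in [12]. The degenerate case also needs a way of removing the current from part of the domain, which we obtain from a duality of max-flow min-cut type (compare Strang [15]).

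Section 2 reduces Theorem 1.2 to an approximation property. Section 3 shows that the whole constraint set of the semidefinite program is attainable. Section 4 deals with (H1) and (H2), and Section 5 with (H3). Theorem 1.1 is proved and compared with [6] in Section 6. Section 7 contains the counterexample to the conjecture of [6] and some final remarks.

## 2. Reformulation in terms of moments

Throughout, $\|\cdot\|$ is the $L^2$ norm, over $\Omega$ unless another set is indicated. Changing the sign of both $L_j$ changes neither the admissible designs nor the states. We therefore assume $L_0,L_1\ge0$ in cases (H1) and (H3).

Fix constant pairs $Z^\pm\ge0$ with $L:Z^\pm=\pm1$, whenever they exist. Every admissible triple can be completed to a state by
$$
Y=(\sigma^+Z^++\sigma^-Z^-)\,dx,\tag{4}
$$
where $\sigma^\pm\ge0$ are the positive and negative parts of $\sigma$. If $Z^+$ or $Z^-$ does not exist, the corresponding part of $\sigma$ vanishes.

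By Schur complements, a tuple $\omega$ has the form (3) with $Y\ge0$ if and only if
$$
\begin{pmatrix}h_j\,dx&m_j^\top dx\\ m_j\,dx&M_j\end{pmatrix}\ge0,\qquad j=0,1.\tag{5}
$$
The relation $L:Y=\sigma\,dx$ then reads
$$
L:M=V\cdot\nabla u\,dx.\tag{6}
$$

Let $\{\varphi_i\}$ be dense in the unit ball of $C(\overline\Omega)$, with $\varphi_1=1$, and put
$$
\|\omega\|_*=\sum_i2^{-i}\Big|\int\varphi_i\,d\omega\Big|.
$$
For tuples satisfying (5), a bound on $\|\omega\|_*$ bounds the mass of $M_j$, and hence $\|m_j\|$. On these tuples, convergence in $\|\cdot\|_*$ is therefore weak-$*$ convergence, and it implies weak $L^2$ convergence of $m_j$. All our diagonal arguments refer to this metric.

**Lemma 2.1.** *Every bounded sequence in $\mathcal R$ has a subsequence converging in $\mathcal R$. In particular, $\mathcal R$ is complete. The states with $Y\in L^1$ are dense in $\mathcal R$.*

*Proof.* The linear constraints and (5) pass to weak limits. For $\varphi\in C^1(\mathbb R^N)$ we have
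$$
\int\varphi\,V^k\cdot\nabla u^k=\int\varphi\,V^k\cdot\nabla u_0-\int(u^k-u_0)\,V^k\cdot\nabla\varphi .
$$
Since $H^1_0(\Omega)$ embeds compactly in $L^2$, relation (6) also passes to the limit.

The singular part $Y^s$ of $Y$ satisfies $Y^s\ge0$ and $L:Y^s=0$. Partition $\overline\Omega$ into finitely many Borel sets of small diameter, and spread the $Y^s$-mass of each one uniformly over a small nearby ball in $\Omega$. Both properties are preserved, and the resulting states converge to the original one as the diameters tend to zero. ∎

The *defect* of a state is
$$
\begin{aligned}
\Delta(\omega)&=\int t(1-t)\,dx+\operatorname{tr}(M_0+M_1)(\overline\Omega)-\|\nabla u\|^2\\
&=\int h_0h_1\big(1+|\lambda_1-\lambda_0|^2\big)\,dx+\operatorname{tr}(Y_0+Y_1)(\overline\Omega).
\end{aligned}
$$
The first expression shows that $\Delta$ is upper semicontinuous. The second shows that $\Delta\ge0$, with equality exactly at admissible designs. Thus the admissible designs form the intersection of the open sets $\{\Delta<1/n\}$.

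By Lemma 2.1 and Baire's theorem, Theorem 1.2 will follow once we know that $\mathcal R\ne\emptyset$ and that

**(A)** *every state with $Y\in L^1$ is a limit of states $\omega^k$ with $\Delta(\omega^k)\to0$.*

## 3. Analysis of the constraint set

In this section $L_0,L_1$ are arbitrary symmetric matrices. Let $\mathcal F$ be the set of constant tuples $p=(t,m_0,m_1,M_0,M_1)$ with
$$
m_j=h_j\lambda_j,\qquad M_j=h_j\lambda_j\otimes\lambda_j+Y_j,\qquad Y\ge0,\qquad L:Y=\sigma .
$$
For fixed $(t,\lambda_0,\lambda_1)$, this is the constraint set of the semidefinite program in [6]. For any tuple $p$ we put
$$
z(p)=(m_0+m_1,\ L_0m_0+L_1m_1),\qquad\text{and we write}\quad q(a,b)=a\cdot b\quad(a,b\in\mathbb R^N).
$$

Let $T$ be the open unit cube. A *cell for $p$ of accuracy $\varepsilon$* consists of a characteristic function $\chi$ on $T$ and a field $(E,J)=z(p)+(\nabla\varphi,\Psi)$ such that

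* $\varphi\in H^1$ and $\Psi\in L^2$ have compact support in $T$, and $\operatorname{div}\Psi=0$;
* $\|J-L_\chi E\|_{L^2(T)}<\varepsilon$ and $\big|\int_Tp(\chi,E)\,dx-p\big|<\varepsilon$.

Cells can be rescaled to any cube, with averages in place of integrals. We call $p$ *attainable* if it has cells of every accuracy. The *pure* tuples $p(j,E)$, with $j\in\{0,1\}$ and $E\in\mathbb R^N$, are attainable. Attainability is also preserved by $(t,m,M)\mapsto(t,sm,s^2M)$ for $s\in\mathbb R$.

**Lemma 3.1.**

(a) *If $p',p''$ are attainable and $q(z(p')-z(p''))=0$, then every convex combination of them is attainable.*

(b) *If $p$ and $(t',0,0,R_0,R_1)$ are attainable, so is $p+(0,0,0,R_0,R_1)$.*

*Proof.* (a) This is the usual lamination. Let $p=sp'+(1-s)p''$ and $(a,b)=z(p')-z(p'')$. Choose a unit vector $n$ with $a\in\mathbb Rn$ and $b\cdot n=0$. Let $F$ be Lipschitz and 1-periodic, with $F'=1-s$ on $(0,s)$ and $F'=-s$ on $(s,1)$. For a cut-off $\zeta\in C_c^\infty(T;[0,1])$, put $\phi=k^{-1}\zeta F(k\,x\cdot n)$, and add to $z(p)$ the field
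$$
\big((a\cdot n)\nabla\phi,\ \ (n\cdot\nabla\phi)\,b-(b\cdot\nabla\phi)\,n\big).
$$
Its second component is divergence free. For large $k$, the sum is bounded independently of $\zeta$. It equals $z(p')$ and $z(p'')$ on open sets whose volumes are as close as we wish to $s$ and $1-s$. Fill most of these sets with finitely many disjoint cubes carrying cells for $p'$ and $p''$, and take $\chi=0$ elsewhere.

(b) In a subcube of volume $s$, add to $z(p)$ the field of a cell for $(t',0,0,R_0,R_1)$ of accuracy $s$, multiplied by $s^{-1/2}$. Fill the rest of $T$, except for a volume at most $s$, with cells for $p$ of accuracy $s$. The constant $z(p)$ has $L^2$ norm $O(\sqrt s)$ on the subcube. Hence we obtain a cell for $p+(0,0,0,R_0,R_1)$ of accuracy $O(\sqrt s)$. ∎

**Proposition 3.2.** *Every element of $\mathcal F$ is attainable.*

*Proof.* Fix $(t,\lambda_0,\lambda_1)$, and put $z_j=(\lambda_j,L_j\lambda_j)$ and $d=z_1-z_0$. By (1), $\sigma=-t(1-t)q(d)$. Call $Y$ attainable if the corresponding tuple is. By Lemma 3.1(a), the attainable $Y$ form a convex set. Let $[v]_j$ denote the pair with $v\otimes v$ in position $j$ and zero in the other.

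*Step 1. If $\sigma=0$, then $Y=0$ is attainable.* Either the tuple is pure, or $q(d)=0$ and Lemma 3.1(a) applies.

*Step 2. If $\sigma\,L_jv\cdot v>0$, then $Y=\sigma[v]_j/(L_jv\cdot v)$ is attainable.* By symmetry we take $j=1$. Put $y=(v,L_1v)$. The numbers $q(y)$ and $q(d)$ have opposite signs, so
$$
q(d+sy)=q(y)(s-a)(s+b),\qquad a,b>0,\qquad t(1-t)ab=\sigma/q(y).
$$
Let $r=tb/(a+b)$ and $\kappa=ta/(a+b)$, so that $r+\kappa=t$ and $ra=\kappa b$.

Since $q(d+ay)=0$, we may combine the pure tuples $p(1,\lambda_1+av)$ and $p(0,\lambda_0)$ with weights $r$ and $1-r$. The result has $z'=z_0+r(d+ay)$. The pure tuple $p(1,\lambda_1-(1-t)bv)$ has $z''=z_1-(1-t)by$, and
$$
z''-z'=(1-r)(d-by),\qquad q(z''-z')=0 .
$$
Combine these two tuples with weights $(1-t)/(1-r)$ and $\kappa/(1-r)$. Phase 0 now has mass $1-t$ at $\lambda_0$, and phase 1 has masses
$$
\alpha=\frac{r(1-t)}{1-r}\ \text{ at }\lambda_1+av,\qquad \beta=\frac{\kappa}{1-r}\ \text{ at }\lambda_1-(1-t)bv.\tag{7}
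$$
We have $\alpha+\beta=t$ and $\alpha a=\beta(1-t)b$. Therefore phase 1 has mean $\lambda_1$, and
$$
Y_1=\big(\alpha a^2+\beta(1-t)^2b^2\big)\,v\otimes v=t(1-t)ab\;v\otimes v=\frac{\sigma}{q(y)}\,v\otimes v .
$$

*Step 3. If $Y$ is attainable, $R\ge0$ and $L:R=0$, then $Y+R$ is attainable.* Diagonalize $R_0$ and $R_1$, and match the terms that contribute positively to $L:R$ with those that contribute negatively. This writes $R$ as a non-negative combination of pairs of two kinds:
$$
[v]_j\ \text{ with }L_jv\cdot v=0;\qquad\qquad [v]_i+[v']_j\ \text{ with }L_iv\cdot v=1=-L_jv'\cdot v'.
$$
By scaling and Lemma 3.1(b), it suffices to attain a positive multiple of each such pair with $m_0=m_1=0$.

For the first kind, take the midpoint of $p(j,v)$ and $p(j,-v)$.

For the second kind, put $y=(v,L_iv)$ and $y'=(v',L_jv')$. The polynomial $c\mapsto q(y-cy')$ has constant term $1$ and leading coefficient $-1$. Its roots are therefore $c$ and $-1/c$ for some $c>0$. Combine $p(i,v)$ and $p(j,cv')$ with weights $\vartheta=c^2/(1+c^2)$ and $1-\vartheta$. The result has
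$$
M=\vartheta\big([v]_i+[v']_j\big),\qquad z=\vartheta\,(y+c^{-1}y'),\qquad q(z)=0 .
$$
By Lemma 3.1(a), we may average it with the tuple obtained by changing the signs of $v$ and $v'$. This cancels $m_0$ and $m_1$ and leaves $M$ unchanged.

*Step 4.* Let $Y\ge0$ with $L:Y=\sigma$. If $\sigma=0$, use Steps 1 and 3. Otherwise write $Y$ as a sum of pairs $[v]_j$, and let $Y'$ be the sum of those with $\sigma\,L_jv\cdot v>0$. Then $s=\sigma/(L:Y')$ lies in $(0,1]$, and $sY'$ is a convex combination of pairs from Step 2. Step 3 applies to $R=Y-sY'$. ∎

## 4. Elliptic and indefinite state laws

An *approximate design* is a triple $(\chi,u,V)$, where $\chi$ is a characteristic function, $u\in u_0+H_0^1(\Omega)$, and $V\in L^2$ is divergence free. Its *residual* is $\|V-L_\chi\nabla u\|$. We say that approximate designs *generate* $\omega$ if their residuals tend to zero and $p(\chi^k,\nabla u^k)\to\omega$.

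**Proposition 4.1.** *For arbitrary symmetric $L_0,L_1$, every state is generated by approximate designs with $\int\chi^k\,dx=t_1|\Omega|$.*

*Proof.* By Lemma 2.1 we may assume $Y\in L^1$. Put $z=(\nabla u,V)$ and fix $\varepsilon>0$. The theorems of Lebesgue and Vitali give finitely many disjoint cubes $T_i\subset\Omega$ of diameter less than $\varepsilon$, and points $x_i\in T_i$ with $\omega(x_i)\in\mathcal F$, such that
$$
\sum_i\int_{T_i}\big(|\omega-\omega(x_i)|+|z-z(x_i)|^2\big)+\int_{\Omega\setminus\bigcup T_i}\big(1+|\omega|+|z|^2\big)<\varepsilon .
$$
In $T_i$ take a cell for $\omega(x_i)$ of accuracy $\varepsilon$. Use its characteristic function, and add its perturbation $(\nabla\varphi,\Psi)$ to $z$. Outside the cubes keep $z$ and put $\chi=0$.

The new field differs from the cell fields by $O(\sqrt\varepsilon)$ in $L^2$, and the cell fields are bounded in $L^2$. Hence the residual is $O(\sqrt\varepsilon)$, and the moments converge to $\omega$ as $\varepsilon\to0$.

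The volume of phase 1 converges to $t_1|\Omega|$. By Chebyshev's inequality, each phase contains a set of measure bounded below on which the field is uniformly bounded. Changing $\chi$ on a subset of vanishing measure makes the volume exact and does not affect the limits. ∎

*Proof of Theorem 1.2 under (H1).* By the Lax–Milgram lemma, each $\chi$ of the right volume belongs to an admissible design, so $\mathcal R\neq\emptyset$. In Proposition 4.1, replace $u^k$ by the solution of the state equation for $\chi^k$. The change in $\nabla u^k$ is bounded in $L^2$ by a constant times the residual. Hence every state is a limit of admissible designs, which gives (A). ∎

For the remaining cases we turn approximate designs into states of small defect. When $D$ is invertible and $0<t<1$, we regard $\sigma$ as a function $\sigma(t,\lambda,\rho)$ through (2).

**Lemma 4.2.** *Assume (H2) or (H3). Let $(\chi^k,u^k,V^k)$ generate $\omega$, with residuals $r_k$. Suppose that there are functions $t^k$ and numbers $\varepsilon_k>0$ such that*
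$$
\int t^k\,dx=t_1|\Omega|,\qquad \|t^k-\chi^k\|_\infty\to0,\qquad \varepsilon_k\le t^k\le1-\varepsilon_k,\qquad r_k^2/\varepsilon_k\to0 .
$$
*Under (H3), suppose also that $\sigma(t^k,\nabla u^k,V^k)\ge0$ a.e. Then $\omega$ is a limit of states whose defects tend to zero.*

*Proof.* Put $e^k=D^{-1}(V^k-L_{\chi^k}\nabla u^k)$. By (2), the variables $(t^k,\nabla u^k,V^k)$ define an admissible triple with
$$
m_1^k=\chi^k\nabla u^k+e^k,\qquad m_0^k=(1-\chi^k)\nabla u^k-e^k .
$$
The assumptions give
$$
\frac{m_1^k}{\sqrt{h_1^k}}-\chi^k\nabla u^k\to0,\qquad \frac{m_0^k}{\sqrt{h_0^k}}-(1-\chi^k)\nabla u^k\to0\qquad\text{in }L^2 .
$$
By (1), $\sigma^k\to0$ in $L^1$. Complete the triple by (4). The resulting state differs from $p(\chi^k,\nabla u^k)$ by a quantity tending to zero in $L^1$. It therefore converges to $\omega$, and its defect tends to zero by the first formula for $\Delta$. ∎

*Proof of Theorem 1.2 under (H2).* The choice $t=t_1$, $u=u_0$, $V=0$ gives a state by (2) and (4). To prove (A), apply Lemma 4.2 to the sequence of Proposition 4.1, with $t^k=(1-s_k)\chi^k+s_kt_1$ and $s_k=r_k+1/k$. ∎

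## 5. Degenerate state laws

Assume (H3), with $L_0,L_1\ge0$. Since $D$ is invertible, $L_0$ and $L_1$ have no common null vector, and $L_t>0$ for $0<t<1$.

### 5.1. Elliptic regularization

Let $\theta$ be a function with integral $t_1|\Omega|$, bounded away from $0$ and $1$. Let $u\in u_0+H_0^1(\Omega)$ solve $\operatorname{div}(L_\theta\nabla u)=0$. Then
$$
t=\theta,\qquad\lambda_0=\lambda_1=\nabla u,\qquad Y=0
$$
is a state, which we denote by $\omega_\theta$. In particular, $\mathcal R\ne\emptyset$.

**Lemma 5.1.** *Each $\omega_\theta$ is a limit of states with $Y\in L^1$ and $\sigma>0$ a.e.*

*Proof.* Extend $\theta$ by $t_1$ outside $\Omega$, convolve with a Gaussian of width $\varepsilon$, and add a constant to restore the integral. For small $\varepsilon$ this gives a real analytic function $t^\varepsilon$, uniformly away from $0$ and $1$, and $t^\varepsilon\to\theta$ in $L^1$. The matrices
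$$
A^\varepsilon=L_{t^\varepsilon}-\varepsilon\,t^\varepsilon(1-t^\varepsilon)D^2
$$
are analytic, uniformly bounded and uniformly elliptic, and they converge to $L_\theta$ in measure. The solutions $u^\varepsilon\in u_0+H^1_0(\Omega)$ of $\operatorname{div}(A^\varepsilon\nabla u^\varepsilon)=0$ therefore converge to $u$ in $H^1$.

Solutions of linear elliptic equations with analytic coefficients are analytic [11]. By (H3), $u^\varepsilon$ is not constant. As $\Omega$ is connected, $E=\nabla u^\varepsilon$ is non-zero a.e. Take
$$
t=t^\varepsilon,\qquad\lambda_1=E-\varepsilon h_0DE,\qquad\lambda_0=E+\varepsilon h_1DE .
$$
Then $\lambda=E$ and $\rho=A^\varepsilon E$, and for small $\varepsilon$
$$
\sigma=\varepsilon h_0h_1\big(|DE|^2-\varepsilon L_{1-t}DE\cdot DE\big)>0\quad\text{a.e.}
$$
Complete this triple by (4) and let $\varepsilon\to0$. ∎

For $0\le\eta\le1$ put $L_j^\eta=(1-\eta)L_j+\eta L_{t_1}$. These matrices satisfy (H1) when $\eta>0$. Let $\mathcal C$ be the set of states that are limits of $p(\chi^k,\nabla u^k)$, where $(\chi^k,u^k)$ is admissible for the pair $L^{\eta_k}$ and $\eta_k\downarrow0$. The set $\mathcal C$ is closed.

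For such a sequence, put $\theta^k=(1-\eta_k)\chi^k+\eta_kt_1$. Then $L^{\eta_k}_{\chi^k}=L_{\theta^k}$, so the states $\omega_{\theta^k}$ have the same limit, and $\Delta(\omega_{\theta^k})\le\eta_k|\Omega|$. Thus
$$
\text{every element of $\mathcal C$ is a limit of states $\omega_\theta$ whose defects tend to zero.}\tag{8}
$$

Let $\tau_\ell(s)=\max\{-\ell,\min\{s,\ell\}\}$. We shall use that $\tau_\ell(u)-\tau_\ell(v)\in H^1_0$ whenever $u,v\in H^1$ and $u-v\in H^1_0$.

**Proposition 5.2.** *Let $\omega$ be a state with $Y\in L^1$. There is a state $\omega^*\in\mathcal C$, with the same $t$, $V$ and $Y$, whose potential $u^*$ has the following properties. With $w=u-u^*\in H_0^1(\Omega)$,*
$$
\nabla w\in\ker L_0+\ker L_1\ \text{ a.e.},\qquad V=0\ \text{ a.e. on }\{w\ne0\},\qquad \omega^*=\omega\ \text{ a.e. on }\{w=0\}.
$$

*Proof.* *Step 1. A convex problem.* Put $\mu=\lambda_1-\lambda_0$. Let $\mathcal K$ be the set of pairs
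$$
\xi_1=\nabla v+h_0s\mu,\qquad\xi_0=\nabla v-h_1s\mu,
$$
with $v\in u_0+H_0^1(\Omega)$ and $s:\Omega\to[0,1]$ measurable. Define
$$
\mathcal E_\eta(\xi)=\int\sum_jh_jL_j^\eta\xi_j\cdot\xi_j\,dx=(1-\eta)\mathcal E_0(\xi)+\eta\,\mathcal E_1(\xi).
$$
The form $\mathcal E_1$ is the square of a Hilbert norm on $L^2(h_0dx)\times L^2(h_1dx)$. On $\mathcal K$ it equals
$$
\int\big(L_{t_1}\nabla v\cdot\nabla v+h_0h_1s^2L_{t_1}\mu\cdot\mu\big)\,dx,
$$
and $\mathcal K$ is closed and convex. A point of $\mathcal K$ minimizes $\mathcal E_\eta$ if and only if
$$
\operatorname{div}\sum_jh_jL_j^\eta\xi_j=0,\qquad h_0h_1(s'-s)\,\mu\cdot(L_1^\eta\xi_1-L_0^\eta\xi_0)\ge0\ \text{ a.e., for all }s'\in[0,1].\tag{9}
$$

Since $\sigma\ge0$, the pair $(\lambda_0,\lambda_1)$, which has $s=1$, minimizes $\mathcal E_0$. Let $(\lambda^*_0,\lambda^*_1)$, with parameters $u^*$ and $s^*$, be the minimizer of $\mathcal E_0$ of least norm.

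For $\eta>0$ let $\xi^\eta$ minimize $\mathcal E_\eta$. Comparison with $\lambda^*$ gives $\mathcal E_1(\xi^\eta)\le\mathcal E_1(\lambda^*)$, and shows that every weak limit of $\xi^\eta$ as $\eta\to0$ minimizes $\mathcal E_0$. Hence $\xi^\eta\to\lambda^*$ strongly.

Let $\sigma^\eta$ be the quantity (1) for $(t,\xi^\eta)$ and the pair $L^\eta$. Taking $s'=0$ in (9) gives $\sigma^\eta\ge0$. So $(t,\xi^\eta)$ is an admissible triple for $L^\eta$.

*Step 2. The state $\omega^*$.* Both $(\lambda_0,\lambda_1)$ and $(\lambda_0^*,\lambda_1^*)$ minimize $\mathcal E_0$, so $h_jL_j(\lambda_j-\lambda_j^*)=0$ a.e. Consequently
$$
V^*=V,\qquad \nabla w=\sum_jh_j(\lambda_j-\lambda_j^*)\in\ker L_0+\ker L_1,\qquad\sigma^*=s^*\sigma .
$$
Taking $s'=1$ in (9) at $\lambda^*$ gives $(1-s^*)\sigma\le0$. Thus $\sigma^*=\sigma$, and $(t,\lambda_0^*,\lambda_1^*)$ together with $Y$ is a state $\omega^*$. The first expression in (1) now gives $V\cdot\nabla w=0$ a.e.

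Test $\operatorname{div}V=0$ with $\tau_\ell(u)\min\{|w|,1\}\in H^1_0(\Omega)$. We obtain
$$
\int_{\{|u|<\ell\}}\min\{|w|,1\}\;V\cdot\nabla u\,dx=0\qquad\text{for every }\ell .
$$
Since $V\cdot\nabla u\ge\sum_jh_jL_j\lambda_j\cdot\lambda_j\ge c|V|^2$ with $c>0$, it follows that $V=0$ a.e. on $\{w\ne0\}$. On $\{w=0\}$ we have $\nabla w=0$ a.e., so $\omega^*=\omega$ there by (2).

*Step 3. $\omega^*\in\mathcal C$ if $Y=0$ a.e. on $\{\sigma=0\}$.* Put $a^\eta=L^\eta:Y$. Both $a^\eta$ and $\sigma^\eta$ tend to $\sigma$ in $L^1$. Let $\kappa^\eta=\min\{1,\sigma^\eta/a^\eta\}$ where $a^\eta>0$, and $\kappa^\eta=1$ elsewhere. For small $\eta$ define
$$
Y^\eta=\kappa^\eta Y+(\sigma^\eta-a^\eta)^+\frac{Z^+}{L^\eta:Z^+}.
$$
Then $Y^\eta\ge0$ and $L^\eta:Y^\eta=\sigma^\eta$. Since $\kappa^\eta\to1$ in measure on $\{\sigma>0\}$, we have $Y^\eta\to Y$ in $L^1$. So $\omega^*$ is a limit of states for the pairs $L^\eta$. Theorem 1.2 under (H1), applied to each $L^\eta$, gives $\omega^*\in\mathcal C$.

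In particular, every state with $Y\in L^1$ and $\sigma>0$ a.e. belongs to $\mathcal C$. Indeed, for such a state $V\neq0$ a.e., so $w=0$ by Step 2.

*Step 4. The general case.* Put $R=\mathbf 1_{\{\sigma=0\}}Y$, so that $R\ge0$ and $L:R=0$. By Step 3, the state obtained from $\omega^*$ by replacing $Y$ with $Y-R$ lies in $\mathcal C$. By (8) and Lemma 5.1, it is a limit of states with $Y\in L^1$ and $\sigma>0$ a.e. Add $R$ to the second moments of these states. They still have $\sigma>0$ a.e., so they lie in $\mathcal C$, and they now converge to $\omega^*$. Since $\mathcal C$ is closed, the proof is complete. ∎

*Proof of Theorem 1.2 under (H3), when $\ker L_0+\ker L_1\neq\mathbb R^N$.* In Proposition 5.2 the derivative of $w$ in some fixed direction vanishes. Since $w\in H_0^1(\Omega)$, we get $w=0$. Hence $\omega\in\mathcal C$, and (A) follows from (8). ∎

### 5.2. Regions without current

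It remains to treat the case $\ker L_0+\ker L_1=\mathbb R^N$, which includes void. Here $w$ need not vanish. The potential may have interior maxima where no current flows, and elliptic regularization removes them. To restore them, we first switch off the small current that the regularization sends through those regions.

**Lemma 5.3.** *Let $V\in L^2$ be divergence free, let $v\in H^1(\Omega)$ with $|v|\le\ell$, and let $\psi\in H^1_0(\Omega)$ with $0\le\psi\le1$. There is a measurable $g:\Omega\to[0,1]$ such that*
$$
g=0\ \text{ a.e. on }\{\psi=1\},\qquad\operatorname{div}(gV)=0,\qquad\int(1-g)\,V\cdot\nabla v\,dx\le\ell\int|V\cdot\nabla\psi|\,dx .
$$

*Proof.* Let $\mathcal G$ be the set of $g\in L^\infty$ with $0\le g\le1$ and $g=0$ a.e. on $\{\psi=1\}$. It is convex and weak-$*$ compact. The function
$$
B(g,\varphi)=\int gV\cdot\nabla(v+\varphi)\,dx,\qquad g\in\mathcal G,\quad\varphi\in H^1_0(\Omega),
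$$
is affine and continuous in each variable. The minimax theorem [14], valid for such functions when one of the two convex sets is compact, gives
$$
\max_g\inf_\varphi B=\inf_\varphi\max_gB .
$$

Given $\varphi$, put $\tilde v=\tau_\ell(v+\varphi)$ and $g=(1-\psi)\mathbf 1_{\{|v+\varphi|<\ell\}}\in\mathcal G$. Both $\tilde v-v$ and $\psi\tilde v$ belong to $H^1_0(\Omega)$, so
$$
B(g,\varphi)=\int(1-\psi)V\cdot\nabla\tilde v=\int V\cdot\nabla v+\int\tilde v\,V\cdot\nabla\psi\ \ge\ \int V\cdot\nabla v-\ell\int|V\cdot\nabla\psi| .
$$
Hence a single $g\in\mathcal G$ satisfies this lower bound for all $\varphi$. As $B(g,\cdot)$ is affine and bounded below, it is constant, which means that $\operatorname{div}(gV)=0$. The choice $\varphi=0$ gives the inequality. ∎

In the present case the ranges of $L_0$ and $L_1$ meet only at $0$. Thus $\rho=L_0m_0+L_1m_1$ determines each $L_jm_j$, and $b_j(\rho)=L_jm_j\cdot m_j$ is a non-negative quadratic form in $\rho$ alone. We get
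$$
\sigma(t,\lambda,\rho)=\lambda\cdot\rho-\frac{b_0(\rho)}{1-t}-\frac{b_1(\rho)}{t}.
$$
For $t,t'\in(0,1)$ and $g\in[0,1]$, it follows that
$$
\sigma(t',\lambda,g\rho)\ge g\,\sigma(t,\lambda,\rho)\qquad\text{whenever }t'\ge gt\ \text{ and }\ 1-t'\ge g(1-t).\tag{10}
$$

*Proof of Theorem 1.2 under (H3), when $\ker L_0+\ker L_1=\mathbb R^N$.* Let $\omega$ be a state with $Y\in L^1$. Take $\omega^*$ and $w$ from Proposition 5.2, and put $S=\{w\ne0\}$. We use two sequences:

* designs $(\chi^k,u^k)$, admissible for $L^{\eta_k}$ with $\eta_k\downarrow0$, which converge to $\omega^*$; their fluxes are $V^k=L^{\eta_k}_{\chi^k}\nabla u^k$;
* approximate designs $(\hat\chi^k,\hat u^k,\hat V^k)$ generating $\omega$, given by Proposition 4.1.

Passing to a subsequence, we have $|V^k|\rightharpoonup f$ in $L^2$. Now $|V^k|^2\le C\,V^k\cdot\nabla u^k$, and $V^k\cdot\nabla u^k$ converges weak-$*$ to $L:M^*=V\cdot\nabla u^*$. By lower semicontinuity, $f^2\le C\,V\cdot\nabla u^*$. Therefore $f=0$ a.e. on $S$, and $f\nabla w=0$ a.e. in $\Omega$.

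Fix $\varepsilon>0$. In Steps 1–3, $o(1)$ denotes a quantity that tends to zero when first $k\to\infty$ and then $\varepsilon\to0$.

*Step 1. An open set close to $S$.* Choose $\ell$ and $\delta>0$ such that
$$
\|\nabla(u_0-\tau_\ell(u_0))\|<\varepsilon,\qquad|\{0<|w|\le2\delta\}|<\varepsilon .
$$
For $\phi\in C_c^\infty(\Omega)$ put
$$
U=\{|\phi|>\delta\},\qquad\psi=\min\big\{1,\ \delta^{-1}(|w|+|\phi-w|)\big\}\in H^1_0(\Omega).
$$
Then $\psi=1$ on $U$, and $f|\nabla\psi|\le\delta^{-1}f|\nabla(\phi-w)|$. Moreover,
$$
U\triangle S\subset\{0<|w|\le2\delta\}\cup\{|\phi-w|>\delta\}.
$$
Taking $\phi$ close enough to $w$ in $H^1$, we obtain
$$
\|\nabla(\phi-w)\|<\varepsilon,\qquad|U\triangle S|<2\varepsilon,\qquad\ell\int f|\nabla\psi|\,dx<\varepsilon .
$$

*Step 2. Removing the current from $U$.* Apply Lemma 5.3 to $V^k$, $\tau_\ell(u^k)$ and $\psi$. It gives $g^k$ such that $\tilde V^k=g^kV^k$ is divergence free and vanishes on $U$. Since $V^k\cdot\nabla u^k\ge0$,
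$$
\begin{aligned}
\|V^k-\tilde V^k\|^2&\le C\int(1-g^k)V^k\cdot\nabla u^k\\
&\le C\ell\int|V^k||\nabla\psi|+C\int V^k\cdot\nabla\big(u^k-\tau_\ell(u^k)\big).
\end{aligned}
$$
In the last integral we may replace $u^k$ by $u_0$, because $V^k$ is divergence free. By Step 1, $\|V^k-\tilde V^k\|=o(1)$.

*Step 3. Gluing.* Choose finite unions of open cubes $G\Subset G'\Subset U$ with $|U\setminus G|<\varepsilon$, and $\zeta\in C_c^\infty(G';[0,1])$ equal to $1$ on $G$. Define
$$
\tilde u^k=u^k+\big(\phi-\tau_\delta(\phi)\big)+\zeta\,(\hat u^k-u^k-w),\qquad\tilde\chi^k=\mathbf 1_G\hat\chi^k+\mathbf 1_{\Omega\setminus G}\chi^k .
$$
Then $\tilde u^k\in u_0+H^1_0(\Omega)$, and
$$
\nabla\tilde u^k=(1-\zeta)\nabla u^k+\zeta\nabla\hat u^k+(\mathbf 1_U\nabla\phi-\zeta\nabla w)+(\hat u^k-u^k-w)\nabla\zeta .
$$
The third term has norm at most $\varepsilon+\|\nabla w\|_{L^2(U\setminus G)}$. The fourth tends to zero in $L^2$ as $k\to\infty$, by compactness.

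The limit measures $M$ and $M^*$ are absolutely continuous, so we may pass to the limit on $G$, on $G'\setminus G$, and on their complements. In particular, $\nabla u^k$ and $\nabla\hat u^k$ are $o(1)$ in $L^2(G'\setminus G)$. Hence
$$
\nabla\tilde u^k=\mathbf 1_G\nabla\hat u^k+\mathbf 1_{\Omega\setminus G}\nabla u^k+o(1)\quad\text{in }L^2.\tag{11}
$$
So $p(\tilde\chi^k,\nabla\tilde u^k)$ is at distance $o(1)$ from $\mathbf 1_G\omega+\mathbf 1_{\Omega\setminus G}\omega^*$. Since $\omega^*=\omega$ off $S$ and $|S\setminus G|<3\varepsilon$, it is at distance $o(1)$ from $\omega$.

The residual of $(\tilde\chi^k,\tilde u^k,\tilde V^k)$ is also $o(1)$. Outside $G$ this follows from (11), Step 2 and $\eta_k\to0$. On $G$ we have $\tilde V^k=0$, while
$$
\int_G|L_{\hat\chi^k}\nabla\hat u^k|^2\le C\int_GL_{\hat\chi^k}\nabla\hat u^k\cdot\nabla\hat u^k\ \longrightarrow\ C\int_GV\cdot\nabla u .
$$
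The limit is $o(1)$, because $V=0$ on $S$ and $|G\setminus S|<2\varepsilon$.

Finally, put $\theta^k=(1-\eta_k)\tilde\chi^k+\eta_kt_1$. We claim that
$$
\sigma(\theta^k,\nabla\tilde u^k,\tilde V^k)\ge0\quad\text{a.e.}\tag{12}
$$
On $U$ the flux is zero, and so is $\sigma$. Outside $U$ we have $\nabla\tilde u^k=\nabla u^k$ and $V^k=L_{\theta^k}\nabla u^k$, so that $\sigma(\theta^k,\nabla u^k,V^k)=0$. Then (12) follows from (10) with $t'=t$.

*Step 4. Conclusion.* A diagonal choice gives approximate designs $(\tilde\chi^k,\tilde u^k,\tilde V^k)$ that generate $\omega$, with residuals $r_k$, and that satisfy (12). Moreover $\|\theta^k-\tilde\chi^k\|_\infty\to0$ and $\int\theta^k\to t_1|\Omega|$. Choose $s_k\downarrow0$ so slowly that
$$
r_k^2+\Big|\int\theta^k\,dx-t_1|\Omega|\Big|=o(s_k).
$$
There are then constants $c_k\to t_1$ for which $t^k=(1-s_k)\theta^k+s_kc_k$ has integral $t_1|\Omega|$. For large $k$, both $t^k$ and $1-t^k$ are at least $cs_k$, with $c>0$.

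Replace $\tilde V^k$ by $(1-s_k)\tilde V^k$. The new residual is at most $r_k+Cs_k$, so its square is $o(s_k)$. By (10) and (12),
$$
\sigma\big(t^k,\nabla\tilde u^k,(1-s_k)\tilde V^k\big)\ge0 .
$$
Lemma 4.2 gives (A). This completes the proof of Theorem 1.2 in all cases. ∎

## 6. The exact value of the relaxation

We first solve the semidefinite program. The following lemma is an instance of semidefinite duality.

**Lemma 6.1.** *If $Z^+$ exists, then*
$$
\inf\{Q:Y\ :\ Y\ge0,\ L:Y=1\}=\sup\Gamma,
$$
*where $\sup\emptyset=-\infty$. If $Z^-$ exists, the infimum under the constraint $L:Y=-1$ is $\sup(-\Gamma)$.*

*Proof.* Call the first infimum $\gamma_+$. Clearly $\gamma\le\gamma_+$ for every $\gamma\in\Gamma$, so it suffices to show that $\gamma_+\in\Gamma$ when it is finite. Let $Y,Y'\ge0$ with $L:Y'=1$, and let $c>|L:Y|$. By homogeneity,
$$
Q:Y+c\,Q:Y'\ge\gamma_+\,(L:Y+c).
$$
Letting $Q:Y'\to\gamma_+$ gives $Q:Y\ge\gamma_+\,L:Y$ for all $Y\ge0$, that is, $\gamma_+\in\Gamma$. For the second statement, replace $L$ by $-L$. ∎

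*Proof of Theorem 1.1.* The functional
$$
\hat I(\omega)=(Q:M)(\overline\Omega)=\int\sum_jh_jQ_j\lambda_j\cdot\lambda_j\,dx+(Q:Y)(\overline\Omega)
$$
is continuous on $\mathcal R$ and equals $I$ on admissible designs. By Theorem 1.2, $\inf(\mathcal P)=\inf_{\mathcal R}\hat I$.

(1) If $\Gamma=\emptyset$, we are in case (H2) or (H3). By Lemma 6.1, we may choose $Z^+$ with $Q:Z^+$ as negative as we wish. Under (H2), add $(Z^++Z^-)\,dx$ to the $Y$ of any fixed state. Under (H3), take a triple with $\sigma>0$ a.e. from Lemma 5.1, and complete it by (4). In both cases $\hat I$ is unbounded below.

(2) By Lemma 2.1, a sequence of admissible designs that tends to a triple has subsequences converging to states with that triple. Conversely, by (4) and Theorem 1.2, every admissible triple is such a limit. The infimum in the statement is therefore the infimum of $\hat I$ over the states with the given triple.

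For $\gamma\in\Gamma$, the absolutely continuous part of $Y$ satisfies $Q:Y^a\ge\gamma\sigma$, and the singular part satisfies $Q:Y^s\ge\gamma\,L:Y^s=0$. Hence $\hat I\ge\int W$. Using (4), with $Z^\pm$ nearly optimal in Lemma 6.1, we make $\hat I$ arbitrarily close to $\int W$. This proves the formula. Taking the infimum over all triples gives $\inf(\mathcal P)=\inf(\mathcal S)$.

(3) For an admissible design, the state equation gives
$$
I=\int(Q_\chi-\gamma L_\chi)\nabla u\cdot\nabla u+\gamma\int L_\chi\nabla u\cdot\nabla u_0\ \ge\ c\|\nabla u\|^2-C\|\nabla u\| .
$$
Minimizing sequences are therefore bounded, and by (2) their limit points solve $(\mathcal S)$.

Conversely, given a solution of $(\mathcal S)$, take states $\omega^k$ with that triple and with $\hat I(\omega^k)\to\min(\mathcal S)$. By Theorem 1.2, there are admissible designs at distance less than $1/k$ from $\omega^k$. They form a minimizing sequence, which is therefore bounded, and it tends to the given triple. ∎

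We now compare $W$ with the integrand of [6]. There, $\sup_{\gamma\in\Gamma}\gamma\sigma$ is replaced by the least value of $\gamma\sigma$ among the roots of $\det(Q_j-\gamma L_j)=0$, for those $j$ such that $L_j$ has an eigenvalue with the sign of $\sigma$.

* If $L_0,L_1>0$, the least root is $\max\Gamma$. The bound of [6] is then exact at every point of the constraint set.
* If $L_1=\operatorname{diag}(1,-1)$, $L_0=2L_1$ and $Q_0=Q_1=\mathrm{Id}$, the term in [6] is $-|\sigma|$. The exact term is $|\sigma|/2$.
* With the same $L_j$ and $Q_0=Q_1=-\mathrm{Id}$, we have $\Gamma=\emptyset$ and $\inf(\mathcal P)=-\infty$. No finite lower bound exists, so the existence statement of [6, Theorem 1.1] needs an extra hypothesis, such as that of Theorem 1.1(3).

Under that hypothesis, two laminations suffice at each point. Suppose $\sigma>0$, and let $\gamma_+=\max\Gamma$. There are $j$ and $v\ne0$ with $(Q_j-\gamma_+L_j)v=0$. Since $Q_j-\gamma L_j>0$ for some $\gamma<\gamma_+$, we have $L_jv\cdot v>0$. The three-point laminate (7) built on $v$ then has cost exactly $W$. The case $\sigma<0$ is symmetric, and a first-order laminate serves when $\sigma=0$.

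## 7. Final remarks

It was conjectured in [6, Section 7] that optimal solutions of the relaxed problem take their values in the set $\{\sigma=0\}$ of first-order laminates. This fails even when all four matrices are positive definite.

**Proposition 7.1.** *Let $N\ge2$, $\Omega=(0,1)^N$, $u_0=x_1$ and $t_1=1/2$. Let $\Pi$ be the orthogonal projection onto $e_2^\perp$, and take*
$$
L_0=\mathrm{Id},\qquad L_1=2\,\mathrm{Id},\qquad Q_0=9\,\mathrm{Id},\qquad Q_1=8\,\mathrm{Id}+5\Pi .
$$
*Then $(\mathcal S)$ has exactly one solution, and it has $\sigma=1/25$ a.e. in $\Omega$.*

*Proof.* We have $Q_0-4L_0=5\,\mathrm{Id}$ and $Q_1-4L_1=5\Pi$, so $\max\Gamma=4$. On admissible triples,
$$
W=4\,V\cdot\nabla u+5h_0|\lambda_0|^2+5h_1|\Pi\lambda_1|^2 .
$$
Use $\int V\cdot\nabla u=\int V\cdot e_1$, $\int\partial_1u=1$ and $\int t=1/2$, and complete the squares:
$$
\int W\,dx=\frac{54}5+5\int\Big(h_0\big|\lambda_0-\tfrac65e_1\big|^2+h_1\big|\Pi\lambda_1-\tfrac45e_1\big|^2\Big)\,dx .
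$$
The constant triple $t=\frac12$, $\lambda_0=\frac65e_1$, $\lambda_1=\frac45e_1$ has $\sigma=1/25$. It is admissible, and hence optimal.

For any solution the last integral vanishes, so that
$$
\partial_1u=\tfrac65-\tfrac25t,\qquad V=\big(\tfrac{12}5-\partial_1u,\ 2\,\partial_2u,\ 0,\dots,0\big).
$$
Thus $w=u-x_1\in H_0^1(\Omega)$ solves $\partial_1^2w=2\,\partial_2^2w$. Testing with $\varphi=\prod_i\sin(\pi k_ix_i)$, for positive integers $k_i$, gives
$$
(k_1^2-2k_2^2)\int w\varphi\,dx=0 .
$$
As $\sqrt2$ is irrational, $w=0$. It follows that $t=\frac12$ and $\lambda_1\cdot e_2=0$, so the solution is the constant triple. ∎

The restrictions in (H3) cannot simply be dropped. Take $\Omega=(0,1)^2$ and $Q_0=Q_1=-e_2\otimes e_2$, and consider two examples.

* If $L_0=L_1=\operatorname{diag}(1,0)$ and $u_0=x_1$, then $D$ is singular, and every admissible design has $u=x_1$.
* If $L_0=\operatorname{diag}(1,0)$, $L_1=2\,\mathrm{Id}$ and $u_0=0$, then the boundary datum is constant, and every admissible design has $u=0$.

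In both examples $\Gamma=\emptyset$, yet $\inf(\mathcal P)=0$. For matrices outside (H1)–(H3), Proposition 4.1 still describes the limits when the state law is imposed only up to a residual tending to zero in $L^2$.

Finally, Theorem 1.2 is not tied to the cost $I$. Under (H1), (H2) or (H3), every continuous functional on $\mathcal R$ has the same infimum over $\mathcal R$ as over admissible designs. This covers matrices $Q_j$ depending continuously on $x\in\overline\Omega$, and continuous functions of finitely many quadratic costs.
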